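# Understanding Acceleration of Subgradient Methods: Nesterov's Rates at the Price of One Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how much of Nesterov's acceleration survives when a momentum method receives only subgradients of a nonsmooth convex function. We answer the question for two classes. The first consists of smooth functions with an $\ell_1$ penalty in an unknown orthonormal basis. The second consists of functions that are smooth along an unknown manifold and grow sharply away from it.

For both classes we construct methods with predetermined coefficients that reach accuracy $\varepsilon$ with $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ subgradients, or $O(\sqrt\kappa\log^2(1/\varepsilon))$ under strong convexity, in every dimension. The second class requires a further factor $K^2$, where $K$ is the ratio of the Lipschitz constant to the sharpness. We then prove matching lower bounds for all deterministic methods. In particular, no such method has a dimension-free linear rate on either class.

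## 1 Introduction

Large convex problems are usually solved by first order methods. If the objective is not differentiable, the basic choice is the subgradient method

$$x_{k+1}=x_k-\alpha_k\xi(x_k),\qquad \xi(x)\in\partial f(x).$$

It needs $O(1/\varepsilon^2)$ steps to reach accuracy $\varepsilon$, or $O(1/\varepsilon)$ under strong convexity. In high dimension this is optimal for general Lipschitz functions [9]. For smooth functions, Nesterov's Accelerated Gradient Method (NAG) needs only $O(1/\sqrt\varepsilon)$ and $O(\sqrt\kappa\log(1/\varepsilon))$ steps, where $\kappa$ is the condition number [10].

Fodor [5] studied a generalization (GNAG) with a free gradient correction parameter $\gamma$,

$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\,\xi\big(x_k+\gamma(x_k-x_{k-1})\big).\tag{1}$$

Its accelerated rates on smooth strongly convex functions have since been determined in [11]. The experiments in [5], however, concern LASSO and $\ell_1$-regularized logistic regression, to which the smooth theory does not apply. The same work suggests examining very small $\alpha$ together with large $\gamma$.

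This raises the question whether a method that only forms predetermined linear combinations of subgradients can accelerate on such problems, with no proximal map, smoothing or line search. We show that it can, and we determine the price. The table gives the optimal number of oracle calls for small $\varepsilon$, up to absolute constants. The classes and their parameters are defined in Section 2.

| Class | Convex | Strongly convex |
|---|---|---|
| Smooth (classical) | $\sqrt{LR^2/\varepsilon}$ | $\sqrt\kappa\,\log(1/\varepsilon)$ |
| Smooth plus $\ell_1$ (Theorems 4 and 12) | $\sqrt{LR^2/\varepsilon}\,\log(1/\varepsilon)$ | $\sqrt\kappa\,\log^2(1/\varepsilon)$ |
| Sharp valley (Theorems 9 and 14) | $K^2\sqrt{LR^2/\varepsilon}\,\log(1/\varepsilon)$ | $K^2\sqrt\kappa\,\log^2(1/\varepsilon)$ |

The second row is global and needs no sparsity or nondegeneracy assumption. In the third row, $K^2\log(1/\varepsilon)$ is the cost of minimizing a purely sharp function [6, 13], so the costs of the smooth and the sharp part multiply. The method for this row uses (1) in the regime suggested in [5].

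The closest earlier result is due to Davis and Jiang [4]. Their adaptive method needs $O(\log^3(1/\varepsilon))$ calls near a minimizer with an active manifold and quadratic growth. It is parameter-free and allows nonconvex functions, and they note that one logarithm comes from a step size search. The idea of cancelling the normal components of subgradients at a geometric rate is theirs. Zhang and Sra [14] obtain smooth rates for piecewise smooth functions, with bounds that grow with the number of pieces. The $\ell_1$ norm has $2^n$ pieces. Kelner et al. [7] found a product law for sums of smooth strongly convex functions with separated scales, where the lower bound comes from polynomial approximation. Our lower bounds use a different mechanism, which places a gate on each link of Nesterov's chain function.

## 2 Preliminaries

We first fix the oracle model and the function classes, and record an estimate for NAG with errors.

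### 2.1 Studying Complexity

At a query point $x$ the oracle returns $f(x)$ and a subgradient $\xi(x)$. The selection $\xi$ is arbitrary. A deterministic method chooses each query, and its output, as any function of the earlier answers. It reaches accuracy $\varepsilon$ on a class if its output satisfies $f(x)-f^*\le\varepsilon$ in every dimension, for every function in the class and every selection.

**Definition 1.** *A method has fixed coefficients if it starts at the origin and all its queries and its output are linear combinations of earlier subgradients, with coefficients depending only on $\varepsilon$ and the parameters of the class.*

We use the same term for a procedure whose combinations may also involve an input vector. The notation $O(\cdot)$ hides absolute constants, while $O_*(\cdot)$ may depend on the parameters of the class. A quantity is *small* if it is below a threshold depending only on those parameters. None of these constants depends on the dimension.

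### 2.2 Two Classes of Nonsmooth Functions

Throughout, $L,M,R>0$ and $0\le m\le L/2$. We put

$$N_{\rm acc}=\sqrt{LR^2/\varepsilon}\quad\text{if }m=0,\qquad N_{\rm acc}=\sqrt\kappa\log(1/\varepsilon),\quad\kappa=L/m,\quad\text{if }m>0.$$

**Definition 2.** *The class $\mathcal L(m,L,M,R)$ consists of the functions*

$$f=g+h,\qquad h(x)=\sum_{i=1}^n\lambda_i|\langle q_i,x\rangle|,$$

*that have a minimizer $x^*$ with $\|x^*\|\le R$. Here $g$ is $m$-strongly convex with $L$-Lipschitz gradient, $(q_i)$ is an orthonormal basis, $\lambda_i\ge0$, and $\sum\lambda_i^2\le M^2$.*

The basis and the weights are unknown to the method. Every LASSO and $\ell_1$-regularized logistic regression problem belongs to such a class.

**Definition 3.** *The class $\mathcal V(m,L,\mu,M,R)$ of sharp valleys consists of the convex $f:\mathbb R^n\to\mathbb R$ with a minimizer $x^*$, $\|x^*\|\le R$, such that the following holds on the open ball $\mathcal B$ of radius $4R$ about $x^*$. All subgradients have norm at most $M$, and $f(x)-f^*\ge\frac m2\|x-x^*\|^2$. There is a $C^1$ submanifold $\mathcal M\ni x^*$, closed in $\mathcal B$, such that each tangent space $T_a$, $a\in\mathcal M$, contains a vector $G(a)$ with*

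$$f(a+z)\ge f(a)+\langle G(a),z\rangle+\mu\|z_\perp\|\qquad(z\in\mathbb R^n),\tag{2}$$

$$f(a+u)\le f(a)+\langle G(a),u\rangle+\tfrac L2\|u\|^2\qquad(u\in T_a,\ \|u\|\le R).\tag{3}$$

*Here $z_\parallel$ and $z_\perp$ are the components of $z$ in $T_a$ and $T_a^\perp$.*

We take $\mu>0$, write $K=M/\mu$, and assume $K\ge10$ and $M\ge20mR$. The last two conditions can be arranged by increasing $M$.

Exact penalty functions $g(x)+\lambda\|Ax-b\|$ with large $\lambda$ are examples. More generally, (2) and (3) are quantitative forms of partial smoothness [8] at a minimizer with $0\in\operatorname{ri}\partial f(x^*)$. The manifold may be curved, and for $m=0$ no growth along it is assumed.

### 2.3 Lyapunov Functions for Inexact NAG

**Definition 4.** *A point $x^+$ is a gradient step from $y$ if, for all $z$,*

$$f(x^+)+\tfrac L2\|x^+-z\|^2\le f(z)+\tfrac L2\|y-z\|^2.\tag{4}$$

If $g$ is convex with $L$-Lipschitz gradient and $h$ is convex, the proximal gradient step for $g+h$ with step size $1/L$ satisfies (4) [1, Lemma 2.3]. The next lemma is a version of the estimates in [1, 12].

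**Lemma 1.** *Let $f$ be convex, let $x_{-1}=x_0$, and let $x_{k+1}$ be a gradient step from*

$$y_k=x_k+\tfrac{k-1}{k+2}(x_k-x_{k-1})+e_k,\qquad\|e_k\|\le e.$$

*Put $\mathcal E_k=f(x_k)-f^*+\frac L2\|x_k-x_{k-1}\|^2$ and $\rho_k=\|x_0-x^*\|+k^2e$. Then for $k\ge1$,*

$$\sqrt{\mathcal E_k}\le\sqrt{\mathcal E_0}+ke\sqrt{L/2},\qquad\|x_k-x^*\|\le\rho_k,\qquad f(x_k)-f^*\le\frac{2L\rho_k^2}{k^2}.$$

**Proof.** Taking $z=x_k$ in (4) gives $\sqrt{\mathcal E_{k+1}}\le\sqrt{\mathcal E_k}+e\sqrt{L/2}$.

Next let $t_k=(k+1)/2$, $z_k=t_kx_k-(t_k-1)x_{k-1}$ and $W_k=\frac2Lt_k^2(f(x_k)-f^*)+\|z_k-x^*\|^2$. Taking $z=(1-1/t_{k+1})x_k+x^*/t_{k+1}$ in (4) and using convexity gives

$$W_{k+1}\le\tfrac2Lt_{k+1}(t_{k+1}-1)(f(x_k)-f^*)+\|z_k-x^*+t_{k+1}e_k\|^2.$$

The factor $t_{k+1}(t_{k+1}-1)$ is at most $t_k^2$ and vanishes for $k=0$. Hence $\sqrt{W_k}\le\rho_k$ for $k\ge1$. This proves the third bound. The second follows because $x_k$ is a convex combination of $z_1,\dots,z_k$. □

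## 3 Convergence using Bisection

In this section $f\in\mathcal L(m,L,M,R)$. In the analysis we use the coordinates of the basis $(q_i)$. Define

$$\operatorname{soft}_t(z)_i=\operatorname{sign}(z_i)(|z_i|-t\lambda_i)_+,\qquad\Phi(y)=\operatorname{soft}_{1/L}\big(y-\nabla g(y)/L\big).$$

Both maps are nonexpansive, $\|\operatorname{soft}_t(z)-z\|\le tM$, and $\Phi(y)$ is a gradient step from $y$. We will compute $\Phi$ from subgradients of $f$.

### 3.1 Thresholds and Medians

**Lemma 2.** *Let $t>0$.*

*(a) If $\zeta\in\partial h(z)$, then $\operatorname{soft}_{t/2}(z-t\zeta/2)=\operatorname{soft}_t(z)$.*

*(b) Let $c$ be the coordinatewise median of $c^1,c^2,c^3$, let $\zeta^l\in\partial h(z-c^l)$, and put $z'=z-\frac t4(\zeta^1+\zeta^2+\zeta^3)$. Then $\|\operatorname{soft}_{3t/4}(z'-c)\|\le\|\operatorname{soft}_t(z-c)\|$.*

**Proof.** It suffices to treat one coordinate. In (a) we may assume $z\ge0$. If $z>t\lambda$, both sides equal $z-t\lambda$. Otherwise $|z-t\zeta/2|\le t\lambda/2$ and both sides vanish.

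In (b) we may assume $z\ge c$. If $z=c$, then $|z'-c|\le3t\lambda/4$. If $z>c$, the sum of the $\zeta^l$ lies in $[\lambda,3\lambda]$, so $-3t\lambda/4\le z'-c\le z-c-t\lambda/4$. The claim follows in both cases. □

**Lemma 3.** *Let $D=R+M/L$ and $0<\theta\le1/2$. There is a procedure with fixed coefficients that makes $O(\log(1/\theta))$ calls and, for every input with $\|y\|\le8R$, returns $\Phi(y)$ with error $O(\theta D)$.*

**Proof.** Optimality gives $\|\nabla g(x^*)\|\le M$, so $\|\xi(x)\|\le2M+L\|x-x^*\|$. Since $h$ is even and positively homogeneous, the vector

$$S(z)=\tfrac12\big(\xi(\theta z)-\xi(-\theta z)\big)$$

is within $L\theta\|z\|$ of an element of $\partial h(z)$. In particular $\|S(z)\|\le M+L\theta\|z\|$. The step sizes in each iteration below sum to $O(1/L)$, so all points that occur have norm $O(D)$.

*Thresholding.* Given $z_0$, iterate $z_{j+1}=z_j-2^{-j-1}S(z_j)/L$. By Lemma 2(a), the vector $\operatorname{soft}_{2^{-j}/L}(z_j)$ changes by $O(2^{-j}\theta D)$ in step $j$. It differs from $z_j$ by at most $2^{-j}M/L$. After $\lceil\log_2(1/\theta)\rceil$ steps we therefore have $\operatorname{soft}_{1/L}(z_0)$ with error $O(\theta D)$.

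*Three estimates.* The vector $\xi(y)-S(y)$ approximates $\nabla g(y)$ except in coordinates where $y_i=0$, since there the oracle may answer inconsistently. We therefore use three nearby points. With $\xi^l=\xi(y^l)$, let

$$y^1=y,\qquad y^2=y^1+\theta\xi^1/L,\qquad y^3=y^2+\theta^2\xi^2/L.$$

Let $c^l$ be the result of thresholding $y^l-(\xi^l-S(y^l))/L$. Write $\xi^l=\nabla g(y^l)+\zeta^l$ and $S(y^l)=\bar\zeta^l+O(\theta LD)$, where $\zeta^l,\bar\zeta^l\in\partial h(y^l)$. Then $c^l=\Phi(y)+d^l+O(\theta D)$, where

$$d^l=\operatorname{soft}_{1/L}\Big(y^l-\frac{\xi^l-\bar\zeta^l}L\Big)-\operatorname{soft}_{1/L}\Big(y^l-\frac{\xi^l-\zeta^l}L\Big).$$

We always have $|d_i^l|\le2\lambda_i/L$. If $y_i^l\ne0$, then $d_i^l=0$. If $y_i^l=0$, each of the two terms has modulus at most $|\xi_i^l|/L$.

Suppose $y_i^l=y_i^{l'}=0$ with $l<l'$. The pairs $(1,2)$, $(2,3)$ and $(1,3)$ give $\xi_i^1=0$, $\xi_i^2=0$ and $\xi_i^1=-\theta\xi_i^2$, respectively. In each case $|\xi_i^l|\le\theta|\xi_i^2|$. So for each $i$, at least two of the three numbers $d_i^l$ have modulus at most $2\theta|\xi_i^2|/L$. A median of three numbers lies between any two of them. Hence the coordinatewise median $c$ of $c^1,c^2,c^3$ equals $\Phi(y)+O(\theta D)$.

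*The median.* Put $t_j=2(3/4)^j/L$, start from $z_0=c^1$, and iterate

$$z_{j+1}=z_j-\frac{t_j}4\sum_{l=1}^3S(z_j-c^l).$$

Since $z_0-c=d^1+O(\theta D)$, the quantity $\|\operatorname{soft}_{t_j}(z_j-c)\|$ is $O(\theta D)$ at $j=0$. By Lemma 2(b) it grows by at most $O(t_jL\theta D)$ in step $j$. Thus $\|z_j-c\|\le t_jM+O(\theta D)$, and $O(\log(1/\theta))$ steps suffice. □

### 3.2 The Accelerated Rate

**Theorem 4.** *Let $0<\varepsilon\le LR^2/2$ and $D=R+M/L$. A method with fixed coefficients reaches accuracy $\varepsilon$ on $\mathcal L(m,L,M,R)$ with*

$$O\Big(\sqrt{\frac{LR^2}\varepsilon}\,\log\frac{LD^2}\varepsilon\Big)\ \text{calls if }m=0,\qquad O\Big(\sqrt\kappa\,\log^2\frac{\kappa LD^2}\varepsilon\Big)\ \text{calls if }m>0.$$

*For small $\varepsilon$, both bounds are $O(N_{\rm acc}\log(1/\varepsilon))$.*

**Proof.** Run $N$ steps of NAG from a point within $\rho\le R$ of $x^*$. Compute each step by Lemma 3 with error at most $e/3$, where $e\le\rho/N^2$, and form $y_k$ from the computed points. The exact points $x_{k+1}=\Phi(y_k)$ then satisfy the hypothesis of Lemma 1. By induction $\|x_k-x^*\|\le2R$ and $\|y_k\|\le8R$, so Lemma 3 always applies. We get $f(x_N)-f^*\le8L\rho^2/N^2$. In this region $f$ is $O(LD)$-Lipschitz.

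Let $c$ be a sufficiently small absolute constant. For $m=0$, take $\rho=R$, $N=\lceil4\sqrt{LR^2/\varepsilon}\rceil$ and $e=c\varepsilon/(LD)$.

For $m>0$, take $N=\lceil12\sqrt\kappa\rceil$ and $e=c\varepsilon/(LDN^2)$. Strong convexity gives $\|x_N-x^*\|\le\rho/3$, so the computed point is within $\rho/2$ of $x^*$. Starting from $\rho=R$, restart with $\rho$ halved until $\rho\le c\varepsilon/(LD)$. □

We have thus recovered the rate of the accelerated proximal gradient method [1] up to one logarithm, and the size $M$ of the penalty appears only inside logarithms. The argument uses the homogeneity of the penalty about the origin. The next section needs no such structure.

## 4 Convergence using Gradient Correction

Now let $f\in\mathcal V(m,L,\mu,M,R)$, and put $\eta=1/(16K^2)$.

### 4.1 Subgradients near the Valley

**Lemma 5.** *Let $a\in\mathcal M$. In (a) and (b), let $a+z\in\mathcal B$ with $\|z\|$ small, and let $\xi\in\partial f(a+z)$.*

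*(a) $\langle\xi_\perp,z_\perp\rangle\ge\mu\|z_\perp\|-\frac L2\|z\|^2$.*

*(b) $\|\xi_\parallel-G(a)\|\le2\sqrt{LM\|z\|}$.*

*(c) If $f(a)-f^*$ is small, then $\|G(a)\|\le\sqrt{2L(f(a)-f^*)}$.*

*(d) If $\|G(a)\|\le LR$, $v\perp T_a$ and $\|v\|\le\mu/L$, then $a-G(a)/L$ is a gradient step from $a+v$.*

**Proof.** Convexity gives $\langle\xi,z_\perp\rangle\ge f(a+z)-f(a+z_\parallel)$, and (a) follows from (2) and (3).

Suppose $p\in T_a$ satisfies $\langle p,u\rangle\le b+\frac L2\|u\|^2$ for all $u\in T_a$ with $\|u\|\le R$, where $b\le LR^2/2$. Taking $u$ along $p$ shows first that $\|p\|\le LR$, and then that $\|p\|\le\sqrt{2Lb}$. For (b), apply this to (3) combined with

$$f(a+u)\ge f(a+z)+\langle\xi,u-z\rangle\ge f(a)+\langle\xi,u\rangle-2M\|z\|.$$

For (c), apply it to (3) combined with $f(a+u)\ge f^*$.

For (d), put $y=a+v$, $p=G(a)+Lv$ and $x^+=a-G(a)/L=y-p/L$. By (2), $p\in\partial f(a)$. By (3), $f(x^+)\le f(a)-\|G(a)\|^2/(2L)$. Since $\langle p,y-a\rangle=L\|v\|^2$, every $x$ satisfies

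$$f(x)\ge f(x^+)+\langle p,x-y\rangle+\frac{\|p\|^2}{2L},$$

which is equivalent to (4). □

The following calculation underlies subgradient methods with geometric step sizes [6].

**Lemma 6.** *If $\|z\|\le t$, $\|\xi\|\le M$ and $\langle\xi,z\rangle\ge\mu\|z\|-\mu t/4$, then $\|z-\mu t\xi/M^2\|\le(1-4\eta)t$.*

**Proof.** The squared norm is at most $\|z\|^2-2t\|z\|/K^2+3t^2/(2K^2)$. This expression is convex in $\|z\|$ and is at most $(1-8\eta)t^2$ at both ends of $[0,t]$. □

### 4.2 GNAG Computes the Gradient along the Valley

We run (1) with a tiny step size, a large gradient correction and momentum slightly above one. The normal component of the velocity then stays bounded while the tangential component grows geometrically. The same principle is used by $\beta$-encoders in analog-to-digital conversion [3].

**Lemma 7.** *Let $r$ be small, let $a\in\mathcal M$ with $\|a-x^*\|\le2R$, and let $x_{-1}=x_0$ with $\|x_0-a\|\le r^6$. Run (1) for $J=\lceil2\log(1/r)/\log\beta\rceil$ steps with*

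$$\alpha=\mu r^8/M^2,\qquad\beta=1+\eta,\qquad\gamma=r^{-3}.$$

*Then*

$$\widehat G:=\frac{\eta\,(x_{J-1}-x_J)}{\alpha(\beta^J-1)}=G(a)+O_*(r^{3/2}).$$

**Proof.** Put $t=r^5$, $s=\alpha\gamma=\mu t/M^2$ and $w_j=\gamma(x_j-x_{j-1})$. Write the query point as $a+z_j=x_j+w_j$, with subgradient $\xi_j$. Then $w_0=0$ and

$$w_{j+1}=\beta w_j-s\xi_j.$$

As long as the queries lie in $\mathcal B$, we have $\|w_j\|\le sM\beta^j/\eta$. Hence $\sum_j\|w_j\|=O_*(r^3)$ and $\|x_j-a\|=O_*(r^6)$. By induction all queries lie in $\mathcal B$, and

$$z_j=w_j+O_*(r^6),\qquad\|z_j\|=O_*(r^3).$$

We claim that $\|(z_j)_\perp\|\le t$. This holds for $j=0$. Since $\frac L2\|z_j\|^2\le\mu t/4$, Lemmas 5(a) and 6 give

$$\|(z_{j+1})_\perp\|\le\|(z_j-s\xi_j)_\perp\|+\eta\|(z_j)_\perp\|+O_*(r^6)\le(1-3\eta)t+O_*(r^6)\le t.$$

Now $\widehat G=-\eta w_J/(s(\beta^J-1))$, so $\|\widehat G_\perp\|=O_*(r^2)$. Also, $\widehat G$ is a convex combination of the $\xi_j$. Lemma 5(b) therefore gives $\widehat G_\parallel=G(a)+O_*(r^{3/2})$. □

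**Lemma 8.** *For small $r$ there is a procedure with fixed coefficients and $O(K^2\log(1/r))$ calls with the following property. If its input satisfies $\|y-x^*\|\le7R/4$ and $f(y)-f^*\le\mu r$, then there are $a\in\mathcal M$ and $y'\in a+T_a^\perp$ such that $x^+=a-G(a)/L$ is a gradient step from $y'$, and the output $\tilde x$ satisfies*

$$\|y'-y\|+\|\tilde x-x^+\|=O_*(r^{3/2}).$$

**Proof.** Every $p$ with $\|p-x^*\|<2R$ has a nearest point $b\in\mathcal M$, and $p-b\perp T_b$. By convexity and (2),

$$\langle\xi(p),p-b\rangle\ge f(p)-f(b)\ge\mu\|p-b\|.\tag{5}$$

In particular $\operatorname{dist}(y,\mathcal M)\le r$. Put $p_0=y$, $t_j=r(1-4\eta)^j$ and $p_{j+1}=p_j-\mu t_j\xi(p_j)/M^2$. The step sizes sum to $O_*(r)$, so every $p_j$ is within $O_*(r)$ of $y$. By (5) and Lemma 6, $\operatorname{dist}(p_j,\mathcal M)\le t_j$. Stop at the first index $I$ with $t_I\le r^6$, and let $a$ be a nearest point of $\mathcal M$ to $p_I$.

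Both $\|p_j-a\|$ and $f(a)-f^*$ are $O_*(r)$. By Lemma 5(b) and (c), each $\xi(p_j)$ has a component of norm $O_*(\sqrt r)$ in $T_a$. Summing the steps gives $\|(y-a)_\parallel\|=O_*(r^{3/2})$. Put $y'=a+(y-a)_\perp$ and apply Lemma 5(d). Finally, run Lemma 7 from $p_I$ and return $\tilde x=p_I-\widehat G/L$. □

### 4.3 The Accelerated Rate

**Theorem 9.** *For small $\varepsilon$, a method with fixed coefficients reaches accuracy $\varepsilon$ on $\mathcal V(m,L,\mu,M,R)$ with $O(K^2N_{\rm acc}\log(1/\varepsilon))$ calls.*

**Proof.** We describe a stage that halves a small bound $\Delta$ on the error. Suppose $f(x_0)-f^*\le\Delta$ and $\|x_0-x^*\|\le3R/2$. Let $\rho=3R/2$ if $m=0$, and $\rho=\sqrt{2\Delta/m}$ otherwise, so that $\|x_0-x^*\|\le\rho$. Put

$$N=\lceil6\rho\sqrt{L/\Delta}\rceil,\qquad r=70K\Delta/\mu.$$

Start from $\tilde x_{-1}=\tilde x_0=x_0$. For $k<N$, obtain $\tilde x_{k+1}$ by applying Lemma 8 to $\tilde y_k=\tilde x_k+\frac{k-1}{k+2}(\tilde x_k-\tilde x_{k-1})$. Denote the points $y'$ and $x^+$ of that lemma by $y_k$ and $x_{k+1}$. They satisfy the hypothesis of Lemma 1 with $e=O_*(\Delta^{3/2})$, namely four times the error bound of Lemma 8.

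We must check that each $\tilde y_k$ is an admissible input. This is clear for $k=0$. Suppose it holds before step $k\ge1$. Since $Ne=O_*(\Delta)$ and $N^2e=O_*(\sqrt\Delta)$, Lemma 1 gives, for $j\le k$,

$$f(x_j)-f^*\le2\Delta,\qquad\|x_j-x_{j-1}\|\le\ell:=2\sqrt{\Delta/L},\qquad\|x_j-x^*\|\le\tfrac32R+O_*(\sqrt\Delta).$$

Thus $\|\tilde y_k-x^*\|\le7R/4$.

Write $x_k=a-G(a)/L$ with $y_{k-1}\in a+T_a^\perp$. By orthogonality, $\|a-x_k\|\le\|y_{k-1}-x_k\|\le3\ell$. Hence $\|G(a)\|\le3L\ell$ and $\|x_{k-1}-a\|\le4\ell$. Inequality (2) at $x_{k-1}$ gives

$$f(a)-f^*+\mu\|(x_{k-1}-a)_\perp\|\le2\Delta+12L\ell^2=50\Delta.$$

Since $(x_k-a)_\perp=0$, the vector $z=\tilde y_k-a$ satisfies $\|z_\perp\|\le51\Delta/\mu$ and $\|z\|\le5\ell$. By (3) and the Lipschitz bound,

$$f(\tilde y_k)-f^*\le f(a+z_\parallel)-f^*+M\|z_\perp\|\le(160+51K)\Delta\le\mu r.$$

This completes the induction.

For small $\Delta$ we have $N^2e\le\rho$ in both cases. Lemma 1 then gives

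$$f(\tilde x_N)-f^*\le8L\rho^2/N^2+Me\le\Delta/2.$$

It also shows that the stage increases the distance to $x^*$ by at most $O_*(\sqrt\Delta)$.

To begin, fix a small $\Delta_0$ and take $N_0=\lceil(MR/\Delta_0)^2\rceil$ subgradient steps of size $s=R/(M\sqrt{N_0})$ from the origin. They satisfy

$$\|p_{j+1}-x^*\|^2\le\|p_j-x^*\|^2-2s(f(p_j)-f^*)+s^2M^2.$$

So they stay within $\sqrt2R$ of $x^*$, and the average of the query points has error at most $\Delta_0$. From this average, run stages with $\Delta=\Delta_0,\Delta_0/2,\dots$ as long as $\Delta>\varepsilon$. The total increase in distance is $O_*(\sqrt{\Delta_0})$, so every stage starts within $3R/2$ of $x^*$.

The stage lengths sum to $O(N_{\rm acc})$, each step costs $O(K^2\log(1/\varepsilon))$ calls, and $N_0$ does not depend on $\varepsilon$. □

## 5 Lower Bounds using a Gated Chain

Both methods spend a logarithmic number of calls on every gradient step. We now show that this work cannot be shared between steps. In Nesterov's chain function [10], each call reveals one new coordinate. We modify the chain so that a new coordinate appears only after the nonsmooth parts of the recent subgradients have been cancelled to high precision.

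### 5.1 The Gate

**Lemma 10.** *Let $V$ be a Euclidean space and $\sigma>0$. For $z\in V$ and $t\in\mathbb R$ define*

$$H(z,t)=\max_{\|p\|+|q|\le\sigma}\Big(\langle p,z\rangle+qt-\|p\|^2-q^2-\|p\||q|\Big).$$

*Then $H$ is convex, and its gradient is the maximizer $(p,q)$ and is 1-Lipschitz. The vector $p$ is a multiple of $z$. If $\|z\|\ge2|t|$, then $q=0$. If $z=0$ and $|t|\le2\sigma$, then $q=t/2$.*

**Proof.** The subtracted function equals $\frac12(\|p\|^2+q^2)+\frac12(\|p\|+|q|)^2$. So $H$ is the conjugate of a 1-strongly convex function, which gives the first assertion.

For given $\|p\|$ and $|q|$, it is best to align $p$ with $z$ and $q$ with $t$. If $z=0$, then $p=0$, and the last assertion follows. If $q\ne0$, we may decrease $|q|$ at unit speed and increase $\|p\|$ at half that speed without leaving the feasible set. The objective then has derivative $\|z\|/2-|t|+3|q|/2$. This is positive when $\|z\|\ge2|t|$, contradicting optimality. □

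### 5.2 The Chain

Let $\varepsilon$ be small. Put $m_0=m$ if $m>0$, and $m_0=400\varepsilon/R^2$ if $m=0$. Let $\Lambda=(L-m_0)/4$ and $\bar\tau=4\sqrt{m_0/L}$, and choose

$$P=\Big\lfloor\frac{\log(1/\varepsilon)}{16\bar\tau}\Big\rfloor,\quad\delta=\varepsilon^{1/4}\quad\text{if }m>0,\qquad P=\Big\lfloor\frac1{\bar\tau}\Big\rfloor,\quad\delta=\frac R{\sqrt{2P+1}}\quad\text{if }m=0.$$

Set $\sigma=\bar\tau\delta$. In both cases

$$P\ge N_{\rm acc}/100,\qquad(2P+1)\delta^2\le R^2,\qquad\sigma P=O_*\big(\varepsilon^{1/4}\log(1/\varepsilon)\big).\tag{6}$$

We work in $E=\mathbb R^{2P}\oplus V$ and write $x=(u,v^*+v)$. For each class we will choose the space $V$, a vector $v^*$ with $\|v^*\|\le\delta$, a linear map $B$ on $V$ with $\|B\|\le2$, and a sublinear function $h$ with $-m_0v^*\in\partial h(0)$. With the convention $u_0=\delta$, let

$$f(x)=\frac{m_0}2\|x\|^2+\Psi(x)+h(v),\qquad\Psi(x)=\Lambda\sum_{i=0}^{2P-1}H\Big(\frac{Bv}{\sqrt{2P}},\,u_i-u_{i+1}\Big).\tag{7}$$

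The affine map taking $x$ to the list of arguments of $H$ is 2-Lipschitz. Hence the smooth part of $f$ is $m_0$-strongly convex with $L$-Lipschitz gradient. Lemma 10 also gives

$$\|\nabla\Psi\|\le2\Lambda\sigma\sqrt{2P},\qquad|\partial\Psi/\partial u_i|\le2\Lambda\sigma,\qquad\nabla_v\Psi\in\mathbb R\,B^TBv.\tag{8}$$

Define $\tau>0$ by $\cosh\tau=1+m_0/\Lambda$, so that $\tau\le\bar\tau$, and let

$$u_i^*=\delta\,\frac{\cosh((2P+\frac12-i)\tau)}{\cosh((2P+\frac12)\tau)}.$$

For $i<2P$ we have $e^{-\tau}u_i^*\le u_{i+1}^*\le u_i^*$, so consecutive differences are at most $\sigma$. Moreover $m_0u_i^*+\frac\Lambda2(2u_i^*-u_{i-1}^*-u_{i+1}^*)=0$ and $u^*_{2P+1}=u^*_{2P}$. By Lemma 10, these are the optimality conditions in $u$ at $v=0$. Thus $x^*=(u^*,v^*)$ minimizes $f$, and $\|x^*\|\le R$ by (6). Strong convexity now gives, in both cases,

$$u_{P+1}=\dots=u_{2P}=0\quad\Longrightarrow\quad f(x)-f^*\ge\frac{m_0}2P\delta^2e^{-4P\bar\tau}>\varepsilon.\tag{9}$$

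For a linear isometry $\Omega:E\to\mathbb R^n$, we call

$$f_\Omega(X)=f(\Omega^TX)+\tfrac{m_0}2\|X-\Omega\Omega^TX\|^2$$

a *rotated copy* of $f$. The adaptive choice of $\Omega$ below is the usual resisting oracle argument [2, 9].

**Lemma 11.** *Let $1\le J=O_*(\log(1/\varepsilon))$ and $N=PJ$, and let $\{0\}=Z_0\subset Z_1\subset\dots\subset Z_N$ be subspaces of $V$. Suppose an adversary can answer any sequence of at most $N$ distinct queries $x_k\in S_{k-1}$, consistently with one function (7), where*

$$S_k=Z_k+\operatorname{span}(a_1,\dots,a_k)$$

*and $a_k$ is chosen at step $k$. Write $v_k$ for the value of $v$ at $x_k$, and suppose that:*

*(i) the subgradients returned at $x_k$ lie in $m_0x_k+a_k+Z_k$, and the $u$-component of $a_k$ is $\nabla_u\Psi(x_k)$;*

*(ii) if $x_k=z+\sum_{j<k}c_ja_j$ with $z\in Z_{k-1}$, then $\sum_{j\ge k-J}|c_j|\le O_*(J\sqrt N\varepsilon^{-1/8})\,\|Bv_k\|$.*

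*Then, for small $\varepsilon$ and $n\ge\dim E+N+1$, every deterministic method making at most $N$ calls has error greater than $\varepsilon$ on a rotated copy of such a function.*

**Proof.** For $i\ge1$, let $k_i$ be the first step $k$ at which $a_k$ has a nonzero coordinate $u_l$ with $l\ge i$, and let $k_i=\infty$ if there is none. We claim that a finite $k_{i+1}$ exceeds $k_i+J$.

Suppose instead that $k=k_{i+1}\le k_i+J$. The point $x_k\in S_{k-1}$ has $u_l=0$ for $l>i$. Only vectors $a_j$ with $j\ge k_i\ge k-J$ contribute to its coordinate $u_i$. By (8), (ii) and (6),

$$|u_i|\le O_*\big(\sigma PJ^{3/2}\varepsilon^{-1/8}\big)\frac{\|Bv_k\|}{\sqrt{2P}}\le\frac12\,\frac{\|Bv_k\|}{\sqrt{2P}}.$$

By Lemma 10, every term of $\Psi$ with index at least $i$ has $q=0$ at $x_k$. So $a_k$ has $u_l=0$ for all $l>i$, a contradiction. It follows that $k_{P+1}>N$, and (9) applies to every point of every $S_k$.

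Now let a method query points of $\mathbb R^n$. When it submits $X$, the isometry $\Omega$ has been defined on the current space $S_{k-1}$. Let $x_k\in S_{k-1}$ be such that $\Omega x_k$ is the projection of $X$ onto $\Omega S_{k-1}$. If $x_k$ has occurred before, reuse its answer. Otherwise obtain a new answer from the adversary, and extend $\Omega$ to $S_k$ using directions orthogonal to all points submitted so far.

Treat the output as one more submitted point, and complete $\Omega$ in the same way. The bound on $n$ leaves enough room. Then $\Omega^TX=x_k$ at every step, and by (i) the corresponding answer for $f_\Omega$ involves $\Omega$ only on $S_k$. All answers are therefore consistent with $f_\Omega$, and the output has error greater than $\varepsilon$ by (9). □

### 5.3 The $\ell_1$ Penalty

**Theorem 12.** *There is an absolute constant $c>0$ such that, for small $\varepsilon$, every deterministic method that reaches accuracy $\varepsilon$ on $\mathcal L(m,L,M,R)$ needs at least $cN_{\rm acc}\log(1/\varepsilon)$ calls.*

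**Proof.** Take $J=\lfloor\log_3\varepsilon^{-1/8}\rfloor$, $N=PJ$, $V=\mathbb R^N$, $v^*=0$, $B=I$ and $Z_k=\{0\}$. Let $h(v)=\lambda\|v\|_1$ with $\lambda=M/\sqrt N$. All rotated copies of (7) lie in the class. By (6) and (8), $\|\nabla\Psi\|\le\lambda$.

Inductively, $v_k$ is supported on its first $k-1$ coordinates. We may therefore choose $\zeta\in\partial h(v_k)$ with $\zeta_k=\lambda$ and $\zeta_l=0$ for $l>k$. Return $m_0x_k+a_k$, where $a_k=\nabla\Psi(x_k)+(0,\zeta)$. By (8), the $V$-component of $a_k$ has entry $\lambda$ in position $k$, zeros after it, and entries of modulus at most $2\lambda$ before it. This continues the induction and gives (i).

Let $x_k=\sum_{j<k}c_ja_j$. Coordinate $l$ of $v_k$ gives

$$|c_l|\le\|v_k\|/\lambda+2\sum_{j>l}|c_j|.$$

Backward substitution yields $\sum_{j\ge k-J}|c_j|\le3^J\|v_k\|/\lambda$, which gives (ii). Lemma 11 and (6) finish the proof. □

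### 5.4 Sharp Valleys

To obtain the factor $K^2$ we need a norm whose subgradients cancel errors slowly. For hard instances of purely sharp problems, compare [13]. Put

$$Q=K/5\ge2,\qquad\rho=\sqrt{1-2/Q^2},\qquad J=\big\lfloor Q^2\log(1/\varepsilon)/16\big\rfloor,\qquad N=PJ.$$

Since $\log(1/\rho)\le2/Q^2$, we have $\rho^{-J}\le\varepsilon^{-1/8}$.

Let $V$ be the space of arrays with rows $v^{(0)},\dots,v^{(N)}\in\mathbb R^{N+1}$. Let $w\in\mathbb R^{N+1}$ be the positive unit vector with $w_{l+1}=\rho w_l$. It satisfies $w_1\ge1/Q$. Let $W_d\subset\mathbb R^{N+1}$ be the span of the first $d$ coordinate vectors. Define

$$\nu(v)^2=\sum_{j=0}^N\max_l q_l(v^{(j)}),\qquad q_l(z)=z_1^2+\dots+z_{l-1}^2+Q^2z_l^2.$$

Then $\nu$ is a norm and $\|v\|\le\nu(v)\le Q\|v\|$. Let $B$ act on each row by $(Bz)_l=z_l-\rho z_{l-1}$, with $z_0=0$. Then $(1-\rho)\|v\|\le\|Bv\|\le2\|v\|$.

**Lemma 13.** *Let $v\ne0$, and let $\zeta$ be $B^TBv$ or any element of $\partial\nu(v)$. If a row of $v$ vanishes, so does that row of $\zeta$. If a row of $v$ lies in $\mathbb Rw+W_d$, that row of $\zeta$ lies in $W_{d+1}$.*

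**Proof.** For $B^TBv$, use $Bw\in W_1$, $BW_d\subset W_{d+1}$ and $B^TW_{d+1}\subset W_{d+1}$.

For a subgradient, let $z$ be the row of $v$ in question. The corresponding row of $2\nu(v)\zeta$ is a convex combination of gradients of the $q_l$ that are maximal at $z$. If $z\in W_d$, all these gradients lie in $W_d$, and they vanish if $z=0$. Otherwise, for $l\ge d+1$,

$$q_{l+1}(z)-q_l(z)=(1-Q^2+Q^2\rho^2)z_l^2=-z_l^2<0.$$

So only indices $l\le d+1$ can be maximal, and their gradients lie in $W_{d+1}$. □

**Theorem 14.** *There is an absolute constant $c>0$ such that, for small $\varepsilon$, every deterministic method that reaches accuracy $\varepsilon$ on $\mathcal V(m,L,\mu,M,R)$ needs at least $cK^2N_{\rm acc}\log(1/\varepsilon)$ calls. This remains true if the manifold is affine, the objective is a smooth convex function plus a translated sublinear function, and the oracle returns the entire subdifferential.*

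**Proof.** Let $e_j\in V$ have row $j$ equal to $w$ and all other rows zero. Let $Z_k$ consist of the arrays whose row $j$ lies in $W_{k-j}$ for $j\le k$ and vanishes for $j>k$. Put $Y_k=Z_k+\operatorname{span}(e_0,\dots,e_k)$.

Let $\phi_j$ be the last entry of row $j$ divided by $w_{N+1}$. We apply $\phi_j$ to points of $E$ through their $V$-components. It vanishes on $Z_N$, and $\phi_j(e_l)$ is $1$ for $l=j$ and $0$ otherwise.

Take $v^*=-\delta e_0$ and

$$\lambda=\frac\mu{2\sqrt N},\qquad r_j=2^{-j}\,\frac{\lambda w_{N+1}}{8N^2}.$$

The sublinear function will be

$$h=2\mu\nu+\omega,\qquad\omega=\max_j\psi_j,\qquad\psi_j(v)=\langle b_j,v\rangle+r_j\|v\|.$$

Here $b_0=0$, and one more piece $\psi_k$ is added at each query.

*Adding a piece.* Suppose that $v_k\in Y_{k-1}$ is nonzero, and that its direction $\hat v_k=v_k/\|v_k\|$ differs from all earlier directions. We justify these assumptions inductively below. Choose $\pi=\pi(k)<k$ maximizing $\psi_\pi(v_k)$, and put

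$$b_k=b_\pi+(r_\pi-r_k+s_k)\hat v_k+\lambda e_k,\qquad0<s_k\le r_k.$$

For every unit vector $y\perp e_k$,

$$\psi_k(y)-\psi_\pi(y)=s_k\langle\hat v_k,y\rangle-(r_\pi-r_k)(1-\langle\hat v_k,y\rangle).$$

This applies to $\hat v_1,\dots,\hat v_k$, since $e_k\perp Y_{k-1}$. The difference is positive at $\hat v_k$. We choose $s_k$ so small that it is negative at all earlier directions.

Consequently $\psi_k$ is the unique maximal piece at $v_k$, and it remains so when later pieces are added. The final $\omega$ thus has value $\psi_k(v_k)$ and gradient $d_k=b_k+r_k\hat v_k\in Y_k$ at $v_k$. So $f(x_k)$ and $\partial f(x_k)$ are determined at step $k$.

Put $a_k=(\nabla_u\Psi(x_k),d_k)$. By (8) and Lemma 13, $\nabla_v\Psi(x_k)$ and $\partial\nu(v_k)$ lie in $Z_k$. This proves (i) for the entire subdifferential. The $V$-components of $S_k$ lie in $Y_k$, so $v_{k+1}\in Y_k$.

*Recovering coefficients.* Let $A_j=\{j,\pi(j),\pi(\pi(j)),\dots\}\setminus\{0\}$. By construction,

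$$\Big\|d_j-\lambda\sum_{l\in A_j}e_l\Big\|\le2Nr_0.$$

Hence $\phi_l(d_j)$ differs from $\lambda\mathbf 1_{l\in A_j}$ by at most $\lambda/(4N)$. It vanishes for $l>j$.

Let $x=z+\sum_{j\le k}c_ja_j$ with $z\in Z_k$, and let $I=\{i,\dots,k\}$ with $i\ge1$. For $l\in I$ put $\Sigma_l=\sum_{j\le k:\,l\in A_j}c_j$. Then

$$c_l=\Sigma_l-\sum_{j\le k:\,\pi(j)=l}\Sigma_j,\qquad|\phi_l(x)-\lambda\Sigma_l|\le\frac\lambda{4N}\sum_{j\in I}|c_j|.$$

Each $j$ has only one parent $\pi(j)$, so the identity gives $\sum_I|c_l|\le2\sum_I|\Sigma_l|$. Together with the inequality this yields

$$\sum_{j\in I}|c_j|\le\frac4\lambda\sum_{j\in I}|\phi_j(x)|.\tag{10}$$

*The next direction is new.* We have $v_1=\delta e_0\ne0$. Suppose $v_{k+1}=tv_j$ for some $j\le k$ and $t\ge0$. Then $x=x_{k+1}-tx_j\in S_k$ has $V$-component $(t-1)\delta e_0$. By (10) with $i=1$, we get $x\in Z_k$. Applying $\phi_0$ gives $t=1$, and hence $x=0$. This contradicts the distinctness of the queries and completes the induction.

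*Condition (ii).* Let $\max(1,k-J)\le j<k$. Row $j$ of $v_k$ lies in $\phi_j(x_k)w+W_{k-1-j}$, so its $J$th entry is $\phi_j(x_k)w_J$. Since $w_J\ge\rho^J/Q$, inequality (10) gives

$$\sum_{j\ge k-J}|c_j|\le\frac{4JQ}{\lambda\rho^J}\|v_k\|\le O_*(J\sqrt N\varepsilon^{-1/8})\,\|Bv_k\|.$$

*Membership in the class.* The function $\omega$ is nonnegative and has Lipschitz constant at most $\lambda\sqrt N+2Nr_0\le\mu$. Thus $h(v)\ge2\mu\|v\|$, and $h$ has Lipschitz constant at most $(2Q+1)\mu\le M/2$.

On the affine subspace $v=0$, the normal component of the gradient of the smooth part is $m_0v^*$. Its norm is at most $\mu$ for small $\varepsilon$. This gives $-m_0v^*\in\partial h(0)$ and (2), while (3) follows from smoothness. The same holds for a rotated copy, where the directions orthogonal to $\Omega E$ are tangential.

Quadratic growth follows from strong convexity. On $\mathcal B$, all subgradients have norm at most $5m_0R+2\Lambda\sigma\sqrt{2P}+M/2\le M$. Lemma 11 and (6) now finish the proof. □

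## 6 Discussion

We have determined the dimension-free deterministic complexity of two classes of nonsmooth convex problems. It is $\Theta(N_{\rm acc}\log(1/\varepsilon))$ for smooth functions with an $\ell_1$ penalty and $\Theta(K^2N_{\rm acc}\log(1/\varepsilon))$ for sharp valleys. Methods with fixed coefficients attain both bounds. On these classes, function values, line searches and unlimited memory therefore save at most a constant factor. Under strong convexity, the best guaranteed error after $k$ calls is $\exp(-\Theta(\sqrt k))$.

Several questions remain.

- **Randomization and higher smoothness.** The lower bounds concern deterministic methods. The hard functions depend on $\varepsilon$, in their dimension and in the scale on which their curvature changes. The proofs do not cover randomized methods or classes with uniform bounds on third derivatives.
- **The choice of subgradient.** Theorem 12 uses the oracle's freedom at a kink, whereas Theorem 14 does not. The $\ell_1$ complexity might be smaller for the particular selection $\operatorname{sign}(0)=0$.
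- **Translated penalties.** Theorem 4 uses that the penalty is centered at the starting point. We do not know whether its dimension-free bound holds when the center is unknown.
- **Practical methods.** Our methods use the class parameters and are analyzed in exact arithmetic. When a proximal map is available it should be used directly. When it is not, it would be useful to know whether GNAG with moderate, slowly varying parameters retains part of the acceleration proved here.

## References

[1] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM Journal on Imaging Sciences, 2 (2009), pp. 183–202.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184 (2020), pp. 71–120.

[3] I. Daubechies, R. A. DeVore, C. S. Güntürk, and V. A. Vaishampayan, *A/D conversion with imperfect quantizers*, IEEE Transactions on Information Theory, 52 (2006), pp. 874–885.

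[4] D. Davis and L. Jiang, *A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth*, arXiv:2205.00064, 2022.

[5] S. Fodor, *Understanding Convergence of Accelerated Gradient Descent Methods*, Självständiga arbeten i matematik, No. K22, Stockholm University, 2020.

[6] J.-L. Goffin, *On convergence rates of subgradient optimization methods*, Mathematical Programming, 13 (1977), pp. 329–347.

[7] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, *Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales*, arXiv:2111.03137, 2021.

[8] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM Journal on Optimization, 13 (2002), pp. 702–725.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

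[11] D. Pasechnyuk-Vilensky and M. Takáč, *Exact (non-)accelerations of heavy-ball discretizations*, arXiv:2611.13584, 2026.

[12] M. Schmidt, N. Le Roux, and F. Bach, *Convergence rates of inexact proximal-gradient methods for convex optimization*, Advances in Neural Information Processing Systems, 24 (2011).

[13] A. L. Wang, *Optimal subgradient methods for Lipschitz convex optimization with error bounds*, preprint, 2025.

[14] Z. Zhang and S. Sra, *Linearly convergent algorithms for nonsmooth problems with unknown smooth regions*, arXiv:2507.19465, 2025.
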